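# The exact trade-off between overlapping modules and efficient communication in weighted undirected networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** People predict the next item in a sequence from a blurred estimate of its transition network. The KL divergence $D$ between the network and this estimate measures how inefficiently the network communicates. Lynn, Papadopoulos, Kahn and Bassett argued, from data and random-graph models, that low divergence calls for modular structure. Here we determine how much modular structure a given divergence forces, in their model of expectations and over all finite weighted undirected networks. The answer depends on one constant, $D^*=\frac{2-\eta}{\eta}\ln\frac1{1-\eta}-2$, where $\eta$ is the observer's inaccuracy. In every network, a fraction at least $1-D/D^*-\varepsilon$ of the transitions lie in dense, possibly overlapping modules, with density and overlap controlled by $\eta$ and $\varepsilon$ alone. Weighted networks attain this bound asymptotically at every $D\le D^*$. The same constant is the exact threshold below which sparse weighted networks must have non-vanishing Newman–Girvan modularity. For the average observer $D^*$ is 0.60 bits, against a worst case of 2.32 bits, so about three quarters of the possible saving needs no modules at all. Finally, when all nodes share one list of transition probabilities and one weighted degree, we prove a lower bound on $D$ that is attained exactly by hierarchies.

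---

A listener who hears a sequence of words or notes forms expectations about what comes next. In a well-studied model of this process, the listener pools transitions that occur several steps apart, and so learns a smoothed version of the true transition network [1–3]. Lynn et al. [1] measured the cost of this smoothing by a KL divergence and found it to be unusually low in forty real networks. Among the random-graph ensembles that they examined, only modular ones reproduced the effect. They concluded that low inefficiency requires modularity, and that the pressure to communicate may explain why real networks are hierarchically organized.

A comparison of ensembles cannot show that a structure is necessary, since a network outside those ensembles might be efficient for a different reason. We therefore ask what a low divergence implies about an arbitrary undirected network. We find a sharp threshold. Below it, modules are unavoidable, and we obtain the exact share of transitions that they must carry. At the threshold, there are weighted networks with no modular structure in the limit of large size.

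## Quantifying inefficiency and modular structure

A *network* is a finite symmetric matrix $G\ge0$ with positive row sums $k_x$. Weights, loops and multiple components are allowed. Its random walk has transition probabilities $P_{xy}=G_{xy}/k_x$, stationary distribution $\pi_x\propto k_x$, and flow $\mu_{xy}=\pi_xP_{xy}$. For an inaccuracy $\eta\in(0,1)$, the observer's expectations and their divergence are [1]

$$
\hat P=(1-\eta)\sum_{t\ge1}\eta^{t-1}P^t,\qquad D=\sum_{xy}\mu_{xy}\ln\frac{P_{xy}}{\hat P_{xy}} .
$$

Since $\hat P\ge(1-\eta)P$, we always have $0\le D\le\ln\frac1{1-\eta}$. Sparse random networks of large degree approach the upper limit [1].

We measure modular structure in two ways. The first allows modules to overlap [5] but asks them to be dense. Fix $K\ge1$. A set of nodes $C$ *covers* the transition $x\to y$ if

$$
x,y\in C\qquad\text{and}\qquad P_{xy}\le K\,\frac{\pi_y}{\pi(C)} .
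$$

Thus someone who knew only the module would underestimate this transition by a factor of at most $K$. The *overlap* of a family of sets is $\sum_C\pi(C)$, the mean number of sets that contain a node. The *modular fraction* $m_K$ is the largest flow covered by a family of overlap at most $K$. In an unweighted graph of constant degree $k$, it is the largest share of edges that fit inside sets of at most $Kk$ nodes, with the average node in at most $K$ sets.

The second measure is the Newman–Girvan modularity [6],

$$
Q=\max_{\text{partitions}}\ \sum_C\big[\mu(C\times C)-\pi(C)^2\big].
$$

A complete graph with loops has $D=Q=0$, so any lower bound on $Q$ needs sparsity. We measure density by $\sigma=\sum_{xy}\min(\mu_{xy},\pi_x\pi_y)$, which equals $k/N$ for an unweighted $k$-regular graph on $N$ nodes. A sequence of networks is *sparse* if $\sigma\to0$.

## Low divergence forces dense modules

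Define

$$
D^*=D^*(\eta)=\int_0^1\ln\frac{(1-\eta w)^2}{1-\eta}\,dw=\frac{2-\eta}{\eta}\ln\frac1{1-\eta}-2. \tag{1}
$$

At the average value $\eta=0.8$ measured in [1], this is 0.414 nats, or 0.60 bits.

**Theorem 1.** *For every network, every $\eta\in(0,1)$ and every integer $n\ge1$,*

$$
D\ \ge\ D^*\,(1-m_{K})-\frac{19}{(1-\eta)^3\,n},\qquad\text{where } K=4e^{2n}n^{n+1}.
$$

*In particular, for every $\varepsilon>0$ there is a $K=K(\eta,\varepsilon)$ such that all networks satisfy $m_K\ge1-D/D^*-\varepsilon$.*

Any one network has $m_K=1$ once $K$ is large enough. The content of the theorem is that $K$ does not depend on the size, degrees or weights of the network. It therefore constrains networks of arbitrarily high entropy.

The same constant governs disjoint modules.

**Theorem 2.** *For every network and every $\eta\in(0,1)$,*

$$
Q\ \ge\ \frac{(1-\eta)^2}{6}\,(D^*-D)-3\sqrt\sigma .
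$$

To see where $D^*$ comes from, rank the transitions out of a node from strongest ($w=0$) to weakest ($w=1$). The observer replaces one step by a geometric number of steps. Unless modules hold the walk in place, the combined step is no stronger than its weakest part. The largest of a geometric number of uniform ranks has density $(1-\eta)/(1-\eta w)^2$, and $D^*$ is the divergence of the uniform distribution from this density.

This picture has two gaps. Different nodes rank transitions on unrelated scales, and a combined step may fail to be weaker. We close the first gap with an exact conservation law (Supplementary Sec. 3). We close the second by showing that, once dense modules are set aside, such failures are rare (Supplementary Sec. 4).

## Weighted networks without modules reach the threshold

Let $\lambda$ be the second largest eigenvalue of $P$, or zero if that eigenvalue is negative.

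**Theorem 3.** *(a) There is a sparse sequence of connected weighted networks with uniform $\pi$ and entropy rate tending to infinity, along which*

$$
\lambda\to0,\qquad Q\to0,\qquad m_K\to0\ \text{ for every }K,\qquad D\to D^*\ \text{ for every }\eta .
$$

*(b) For every $\rho\in[0,1]$ there is a sparse sequence of weighted networks with $D\to\rho D^*$, with $m_K\to1-\rho$ for every $K\ge1$, and with $\limsup Q\le1-\rho^2$.*

By part (b), the function $1-D/D^*$ in Theorem 1 cannot be raised at any point. The linear dependence on $D^*-D$ in Theorem 2 is also optimal, up to a factor depending on $\eta$. Combining Theorem 2 with part (a) gives the threshold.

**Corollary.** *Among sparse sequences of weighted undirected networks with $Q\to0$, the smallest possible value of $\liminf D$ is exactly $D^*$.*

The networks in part (a) are built from an expander graph. One transition consists of $t$ steps on that graph, with $t$ drawn from a very broad distribution. Several such jumps in a row look much like the longest of them, so the observer's blurring costs little.

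These optimal examples need weights. Even unweighted graphs, however, can beat random ones without being modular. Supplementary Sec. 6.2 gives sparse unweighted graphs with $Q\to0$ that asymptotically save at least $\frac13\ln(1+\eta)$, or 0.28 bits at $\eta=0.8$. Their degrees are necessarily unequal: in sparse unweighted regular graphs, any fixed saving forces $Q$ away from zero (Supplementary Sec. 5).

## Hierarchies are optimal for a fixed list of transition probabilities

We next ask how best to wire a network whose transition probabilities are given. Call a symmetric $P$ *hierarchical* if $P_{xz}\ge\min(P_{xy},P_{yz})$ for all $x,y,z$. In such a network, the edges above any given probability form disjoint cliques with loops, and these cliques nest as the cutoff falls.

**Theorem 4.** *Suppose that $P$ is symmetric and that every row is a rearrangement of the same probability vector $p$. Put*

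$$
\gamma(s)=(1-\eta)\int_0^s\Big(1-\eta\sum_r(p_r-\theta)_+\Big)^{-2}d\theta .
$$

*Then $D\ge\sum_{r:\,p_r>0}p_r\ln\big(p_r/\gamma(p_r)\big)$, with equality if and only if $P$ is hierarchical.*

All networks with the same list $p$ have the same entropy. When $p$ admits a hierarchical wiring, the hierarchies are therefore exactly the most efficient of them.

Their advantage has a limit. Define the *affinity* $f(x,y)=P_{xy}/\pi_y$, which is symmetric, and let

$$
\kappa=\sum_x\pi_x\kappa_x,\qquad \kappa_x=\max_{\theta>0}\sum_{y:\ \theta<f(x,y)\le2\theta}P_{xy}.
$$

A small $\kappa$ means that the transitions from a typical node are spread over many scales. For example, if $\pi$ is uniform and each node has $k$ successors with Zipf probabilities $p_r\propto1/r$, then $\kappa=O(1/\ln k)$.

**Theorem 5.** *Every sequence of networks with $\kappa\to0$ has $\liminf D\ge D^*$. The binary hierarchy with $L$ equally weighted levels has $\kappa\to0$ and $D\to D^*$ as $L\to\infty$.*

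This deep hierarchy and the expanders of Theorem 3 thus have the same limiting divergence.

## Conclusions and outlook

Within the model of [1], efficiency forces modular structure on weighted undirected networks precisely when the divergence falls below $D^*$. Beyond that point, the required share of transitions in dense overlapping modules grows linearly, and it reaches one at $D=0$. Above the threshold, broadly distributed weights can take the place of modules.

Of the forty networks tabulated in [1], three have divergence below 0.60 bits. This comparison is only indicative, because the error terms in Theorems 1 and 2 are too large to certify anything about networks of those sizes.

Three questions remain open. We have the exact threshold for disjoint modules, but not the exact curve below it. For unweighted graphs, we know only that the threshold lies between $D^*$ and $\ln\frac1{1-\eta}-\frac13\ln(1+\eta)$. Finally, our lower bounds use reversibility and do not cover directed networks.

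## Methods

**Conventions.** An *edge* is an ordered pair with $P_{xy}>0$. We write $X_0,X_1,\dots$ for the stationary walk and $\tau$ for an independent time with $\Pr(\tau=t)=(1-\eta)\eta^{t-1}$, $t\ge1$. The *end pair* $(X_0,X_\tau)$ then has law $\pi_x\hat P_{xy}$. For nonnegative functions on the nodes, $\langle\alpha,\beta\rangle=\sum_x\pi_x\alpha(x)\beta(x)$ and $|\alpha|=\langle\alpha,1\rangle$. The matrix $P$ is self-adjoint, preserves $|\alpha|$, and does not increase $\max\alpha$.

**Lower bounds on the divergence.** Let $\phi\ge0$ be a function on pairs that is positive on edges. Applying $\ln z\le z-1$ to $z=\phi\hat P/P$ on each edge gives

$$
D\ge\sum_{xy}\mu_{xy}\ln\phi(x,y)+1-\mathbb E\,\phi(X_0,X_\tau). \tag{2}
$$

**Upper bounds on the divergence.** Suppose $P=\sum_tb_tB_t$ and $\hat P=\sum_t\hat b_tB_t$, with stochastic matrices $B_t$ and probability vectors $b,\hat b$. The log-sum inequality gives

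$$
D\le\sum_tb_t\ln(b_t/\hat b_t). \tag{3}
$$

**Weak steps.** Since $P$ is stochastic and $\pi P=\pi$, any matrix $H$ satisfies

$$
0\le H_{xy}\le c\,\pi_y\ \text{ for all }x,y\quad\Longrightarrow\quad(P^iHP^j)_{xy}\le c\,\pi_y\ \text{ for all }x,y\text{ and }i,j\ge0. \tag{4}
$$

**Expansion.** Expanding $1_C$ in eigenvectors gives $\mu(C\times C)\le\pi(C)^2+\lambda\pi(C)$. If $f\ge F$ on every edge, then any set that covers an edge has $\pi(C)\le K/F$. In that case

$$
Q\le\lambda,\qquad\sigma\le1/F,\qquad m_K\le K(\lambda+K/F). \tag{5}
$$

---

# Supplementary Information

## 1 Introduction

Sec. 2 relates our results to earlier work. Sec. 3 proves the inequality behind Theorems 1 and 2, which are then proved in Secs. 4 and 5. Sec. 6 constructs efficient networks without modules and proves Theorem 3. Sec. 7 proves Theorems 4 and 5.

## 2 Previous work

### 2.1 Network structure and human expectations

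The matrix $\hat P$ is a normalized successor representation [2], and it also arises from a model of memory errors [3]. Lynn et al. [1] introduced $D$ as a measure of a network's inefficiency. They proved the bound $D\le\ln\frac1{1-\eta}$, related $D$ to triangle counts at first order in $\eta$, and approximated it for Erdős–Rényi and stochastic block networks. Qian et al. [4] studied numerically how to reweight a network so that the learned estimate approaches a given target. Neither work derives structure from low divergence in a general network.

### 2.2 From short cycles to dense clusters

The closest structural results are decompositions of graphs with many triangles. Gupta, Roughgarden and Seshadhri [7] show that a triangle-dense graph contains disjoint dense clusters holding a share of its triangles. Basu, Bera and Seshadhri [8] prove a degree-weighted version, in which the clusters hold a share of the Frobenius norm of the normalized adjacency matrix. In both cases the share is polynomial in a measure of triangle density. For random variables on abelian groups, very small entropy growth under convolution likewise forces closeness to a subgroup [10].

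Our setting differs in two ways. We measure modules by the flow they carry, for arbitrary degrees and weights. In this measure a fixed gain over the worst case need not produce any modules, so the location of a threshold becomes the question. We also obtain the exact share, at the price of allowing overlap and a much larger constant $K$.

### 2.3 Borrowed techniques

The greedy removal in Sec. 4 follows the weak regularity method [11], and the choice of a round that removes little follows strong regularity [12]. The rounding in Sec. 5 is correlated sampling [13]. Spectral bounds such as $Q\le\lambda$ are standard [9]. The networks of Sec. 6.1 are subordinated random walks [14], and they exploit the classical fact that a sum of very heavy-tailed terms is dominated by its largest term [15]. Hierarchical chains and their exact solution are known [16]. Theorem 4 is in the spirit of rearrangement inequalities for convolutions [17], but it assumes no group structure.

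## 3 A conservation law for human expectations

Partition the edges into finitely many ordered classes $E_1,E_2,\dots$, each symmetric under reversal of edges. Label each class *closed* or *open*, and give non-edges the class $\infty$. For the walk $X_0,\dots,X_\tau$, let

- $J$ be the largest class among its steps,
- $\nu$ be the number of its steps in class $J$,
- $J'$ be the class of its end pair.

Call the walk *exceptional* if $J'<J$, or if $J'=J$, this class is open, and $\nu\ge2$.

**Lemma 1.** *For every such partition and labelling,*

$$
D\ \ge\ D^*\mu(\text{open edges})-\frac{\Pr(\text{exceptional})}{1-\eta}.
$$

The next three subsections give the proof.

### 3.1 The identity

Let $P_c$ be $P$ with all entries outside $E_c$ set to zero. For $s\in[0,1]$ define

$$
M_{c,s}=P_1+\dots+P_{c-1}+sP_c,\qquad R_{c,s}=(I-\eta M_{c,s})^{-1},\qquad u_{c,s}=(I-\eta M_{c,s})\mathbf 1 .
$$

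The entries of $u_{c,s}$ lie in $[1-\eta,1]$ and do not increase with $s$. Also $u_{c,1}=u_{c+1,0}$.

By construction $R_{c,s}u_{c,s}=\mathbf1$. Because the classes are symmetric, $R_{c,s}$ is self-adjoint. Hence, for all $s,s'$,

$$
\langle u_{c,s},\,R_{c,s}P_cR_{c,s'}\,u_{c,s'}\rangle=\langle\mathbf1,P_c\mathbf1\rangle=\mu(E_c). \tag{6}
$$

Now expand the resolvents as power series. Splitting a walk at its first step of class $J$ gives

$$
\Pr(J=c,\ X_0=x,\ X_\tau=y)=(1-\eta)\,\pi_x\,(R_{c,0}P_cR_{c,1})_{xy}.
$$

Splitting it at any one of its $\nu$ steps of class $J$ gives

$$
\mathbb E\big[\nu s^{\nu-1};\ J=c,\ X_0=x,\ X_\tau=y\big]=(1-\eta)\,\pi_x\,(R_{c,s}P_cR_{c,s})_{xy}.
$$

Assign to each walk the score

$$
\Psi=\begin{cases}u_{J,0}(X_0)\,u_{J,1}(X_\tau)&\text{if $J$ is closed},\\[3pt] \displaystyle\int_0^1\nu s^{\nu-1}\,u_{J,s}(X_0)\,u_{J,s}(X_\tau)\,ds&\text{if $J$ is open}.\end{cases}
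$$

By Eq. (6), $\mathbb E[\Psi;J=c]=(1-\eta)\mu(E_c)$ for either kind of class. Summing over classes gives the conservation law

$$
\mathbb E\,\Psi=1-\eta. \tag{7}
$$

### 3.2 Comparing a walk with its end pair

For an edge $(x,y)$, let $\psi(x,y)$ be the score of the one-step walk $x\to y$. Set $\psi=0$ on non-edges. We claim that $\psi(X_0,X_\tau)\le\Psi$ for every walk that is not exceptional.

If $J'>J$, the monotonicity of $u$ gives $\psi(X_0,X_\tau)\le u_{J,1}(X_0)u_{J,1}(X_\tau)\le\Psi$. If $J'=J$, then the class is closed or $\nu=1$, and the two scores are equal. This proves the claim.

Since $\psi\le1$, Eq. (7) gives $\mathbb E\,\psi(X_0,X_\tau)\le1-\eta+\Pr(\text{exceptional})$. Taking $\phi=\psi/(1-\eta)$ in Eq. (2), we obtain

$$
D\ge\sum_{xy}\mu_{xy}\ln\frac{\psi(x,y)}{1-\eta}-\frac{\Pr(\text{exceptional})}{1-\eta}. \tag{8}
$$

### 3.3 Evaluating the bound

Write $\ell(w)=\ln\frac{(1-\eta w)^2}{1-\eta}$. For each node $x$, let $I_c(x)$ be the interval from $(M_{c,0}\mathbf1)(x)$ to $(M_{c,1}\mathbf1)(x)$. These intervals tile $[0,1]$, and $I_c(x)$ has length $\sum_y(P_c)_{xy}$.

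For an open class, Jensen's inequality and the symmetry of $\mu$ on $E_c$ give

$$
\sum_{E_c}\mu_{xy}\ln\frac{\psi(x,y)}{1-\eta}\ \ge\ \sum_{E_c}\mu_{xy}\int_0^1\ln\frac{u_{c,s}(x)^2}{1-\eta}\,ds=\sum_x\pi_x\int_{I_c(x)}\ell(w)\,dw. \tag{9}
$$

For a closed class, symmetry shows that the left side equals $\sum_{E_c}\mu_{xy}\ln\frac{u_{c,0}(x)u_{c,1}(x)}{1-\eta}$. Write $u_{c,s}(x)=u_{c,0}(x)(1-\eta's)$. Here $1-\eta'=u_{c,1}(x)/u_{c,0}(x)$ lies in $[1-\eta,1]$. Then

$$
\int_0^1\ln u_{c,s}(x)^2\,ds-\ln\big(u_{c,0}(x)u_{c,1}(x)\big)=D^*(\eta')\le D^*(\eta).
$$

The last step holds because $D^*(0)=0$ and $D^*=v\coth(v/2)-2$, with $v=\ln\frac1{1-\eta}$, is increasing. So Eq. (9) also holds for a closed class, after subtracting $D^*\mu(E_c)$ from its right side.

Summing over classes and using $\int_0^1\ell=D^*$, we find that the sum in Eq. (8) is at least $D^*-D^*\mu(\text{closed edges})$. This proves Lemma 1. ∎

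## 4 Extracting dense modules

To prove Theorem 1, we choose classes so that the closed edges are covered by modules and exceptional walks are rare. Fix $n\ge1$.

### 4.1 Sorting edges by affinity

For $\xi\in[0,1)$ and $a\in\mathbb Z$, put $\theta_a=e^{-n(a+\xi)}$ and define the *window*

$$
W_a=\{(x,y):\ \theta_a<f(x,y)\le e^n\theta_a\}.
$$

The windows partition the edges, and later windows hold weaker edges. Let $\mathcal A$ be the event that the end pair lies in an earlier window than some step.

Fix $\tau=t$ and a step $i$, and put $Z=f(X_0,X_t)/f(X_{i-1},X_i)$. A walk $x_0,\dots,x_t$ has probability $\prod_{j=0}^t\pi_{x_j}\prod_{j=1}^tf(x_{j-1},x_j)$. Multiplying this by $Z$ gives the probability of the rotated walk $x_i,\dots,x_t,x_0,\dots,x_{i-1}$. Therefore $\mathbb EZ\le1$.

If $\xi$ is uniform, then for a given walk the end pair falls in an earlier window than step $i$ with probability at most $\max(\ln Z,0)/n\le Z/n$. Summing over steps and averaging, we can fix $\xi$ so that

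$$
\Pr(\mathcal A)\le\mathbb E\tau/n. \tag{10}
$$

### 4.2 Removing dense sets

Put $\delta_k=e^{-2n}n^{-2-k}$, and carry out rounds $k=0,1,\dots,n$. In round $k$, repeat the following operation for as long as possible.

> Find a window $a$ and a set $C$ with $\pi(C)\le4/\theta_a$, such that the remaining edges of $W_a\cap(C\times C)$ have flow at least $\delta_k/\theta_a$. Remove these edges and record $(C,a)$.

The total flow is one, so some round $k\in\{1,\dots,n\}$ removes flow at most $1/n$. Fix this $k$ and write $\delta=\delta_k$. Let $\mathcal F$ consist of the pairs recorded before round $k$. Call the edges removed with them closed, and all other edges open.

Each pair in $\mathcal F$ removed flow at least $\delta_{k-1}/\theta_a$, so

$$
\sum_{(C,a)\in\mathcal F}\frac1{\theta_a}\le\frac1{\delta_{k-1}}=\frac1{n\delta}. \tag{11}
$$

The recorded sets therefore have overlap at most $4/\delta_{n-1}=K$. An edge removed with $(C,a)$ has $f(x,y)\pi(C)\le4e^n\le K$, so $C$ covers it. Hence

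$$
\mu(\text{closed edges})\le m_K. \tag{12}
$$

Let $H_a$ be $P$ restricted to the edges of $W_a$ that remain after round $k$.

**Lemma 2.** *If $\alpha,\beta$ take values in $[0,1]$ and $|\alpha|,|\beta|\le1/\theta_a$, then*

$$
\langle\alpha,H_a\beta\rangle\le\delta/\theta_a\qquad\text{and}\qquad\langle\alpha,H_a\beta\rangle\le\sqrt{\delta e^n|\alpha||\beta|}.
$$

*Proof.* We may restrict both functions to the nodes that meet an edge of $W_a$. Such a node $x$ has $\pi_x<1/\theta_a$, because $f(y,x)\pi_x=P_{yx}\le1$.

The admissible functions form a polytope, and the bilinear form is largest at a pair of its vertices. A vertex has at most one coordinate strictly between 0 and 1, so its support has mass at most $2/\theta_a$. The union $C$ of the two supports thus has $\pi(C)\le4/\theta_a$. Because round $k$ ended, the maximum is at most $\langle1_C,H_a1_C\rangle<\delta/\theta_a$.

We also have $\langle\alpha,H_a\beta\rangle\le e^n\theta_a|\alpha||\beta|$. The geometric mean of these two bounds is the second claim. ∎

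### 4.3 Exceptional walks are rare

Split each window into its closed and open edges. Order the resulting classes by window, with closed before open inside each window.

By stationarity, the walk uses an edge removed in round $k$ with probability at most $\mathbb E\tau/n$. Consider an exceptional walk that uses no such edge and lies outside $\mathcal A$. Its end pair is in the same window $a$ as the class $J$. There are then two cases, and we bound each for fixed $\tau=t$.

*Case 1: the end pair is a closed edge of $W_a$, and some step $i$ is an edge of $H_a$.* Then $X_0,X_t\in C$ for some $(C,a)\in\mathcal F$. The functions $\frac14P^j1_C$ satisfy the hypotheses of Lemma 2. For each $i$, Eq. (11) therefore bounds the probability by

$$
\sum_{(C,a)\in\mathcal F}\langle P^{i-1}1_C,\ H_aP^{t-i}1_C\rangle\le\sum_{(C,a)\in\mathcal F}\frac{16\delta}{\theta_a}\le\frac{16}{n}.
$$

*Case 2: the end pair lies in $W_a$, and two steps $i<j$ are edges of $H_a$.* Condition on $X_0=z$. Let $Y=P^{i-1}H_aP^{j-i-1}$ and $V_a=\{y:(z,y)\in W_a\}$, and put

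$$
\alpha(x)=\frac{Y_{zx}}{e^n\theta_a\pi_x},\qquad\beta=P^{t-j}1_{V_a},\qquad p_a=\sum_xY_{zx},\qquad q_a=\sum_{y\in V_a}P_{zy}.
$$

Both $\alpha$ and $\beta$ take values in $[0,1]$, the former by Eq. (4). Moreover $|\alpha|=p_a/(e^n\theta_a)$ and $|\beta|=\pi(V_a)\le q_a/\theta_a$. The windows are disjoint, so $\sum_ap_a\le1$ and $\sum_aq_a\le1$. By Lemma 2 and the Cauchy–Schwarz inequality, the conditional probability for given $i<j$ is at most

$$
\sum_ae^n\theta_a\langle\alpha,H_a\beta\rangle\le e^n\sqrt\delta\sum_a\sqrt{p_aq_a}\le e^n\sqrt\delta\le\frac1n .
$$

Now add the two cases, Eq. (10), and the bound for round $k$. Since $\mathbb E\tau=1/(1-\eta)$ and $\mathbb E\binom\tau2=\eta/(1-\eta)^2$,

$$
\Pr(\text{exceptional})\le\frac{18\,\mathbb E\tau+\mathbb E\binom\tau2}{n}\le\frac{19}{(1-\eta)^2n}.
$$

Lemma 1 and Eq. (12) now give Theorem 1. ∎

## 5 Newman–Girvan modularity

To prove Theorem 2, take as classes the sets $\{2^{-a}<f\le2^{1-a}\}$, ordered by increasing $a$, and label all of them open. Lemma 1 gives

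$$
\Pr(\text{exceptional})\ge(1-\eta)(D^*-D). \tag{13}
$$

### 5.1 Adjacent nodes have overlapping futures

An exceptional walk has length $t\ge2$ and a step $i$ with $f(X_{i-1},X_i)\le2f(X_0,X_t)$. We bound the probability of this inequality for fixed $t$ and $i$. By time reversal, $i=1$ and $i=t$ give the same probability, so we may assume $i\ge2$.

Condition on $X_0=x$ and $X_1=x'$, and fix a node $z$. The probability that $X_t=z$ and that step $i$ has affinity at most $2f(x,z)$ is at most $(P^{t-1})_{x'z}$. By Eq. (4), it is also at most $2f(x,z)\pi_z=2P_{xz}$.

The weights $c_t=t(1-\eta)^2\eta^{t-1}$ sum to one over $t\ge1$. Put $\tilde P=\sum_{t\ge2}c_tP^{t-1}$. Summing over $i$ and $t$, and moving the sum over $t$ inside the minimum, we get

$$
(1-\eta)\Pr(\text{exceptional})\ \le\ \Omega:=\sum_{xx'}\mu_{xx'}\sum_z\min(2P_{xz},\tilde P_{x'z}). \tag{14}
$$

### 5.2 From overlap to a partition

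The function $g(x,z)=(2P_{xz}+\tilde P_{xz})/\pi_z$ is symmetric and satisfies $\sum_z\pi_zg(x,z)\le3$. Put $\Theta=3/\sqrt\sigma\ge3$.

Draw an infinite sequence of independent pairs $(z,\theta)$, with $z\sim\pi$ and $\theta$ uniform on $[\Theta,\Theta+\max g]$. Each pair in turn forms a module from the unassigned nodes $x$ with $g(x,z)>\theta$. Nodes that are never assigned become singletons.

By Markov's inequality, each drawn module has mass at most $3/\Theta=\sqrt\sigma$. Also $\pi_x\mu_{xy}\le\min(\mu_{xy},\pi_x\pi_y)$, so $\sum_x\pi_x^2\le\sigma$. The partition therefore satisfies $\sum_C\pi(C)^2\le\sqrt\sigma+\sigma$.

Two nodes $x,x'$ share a module if the first pair that claims either of them claims both. They do so with probability at least

$$
\frac{\sum_z\pi_z\big(\min\{g(x,z),g(x',z)\}-\Theta\big)_+}{\sum_z\pi_z\big(\max\{g(x,z),g(x',z)\}-\Theta\big)_+}\ \ge\ \frac16\sum_z\Big[\min(2P_{xz},\tilde P_{x'z})-\Theta\min(P_{xz},\pi_z)\Big],
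$$

where $0/0$ is read as $0$. For this inequality, we bounded the denominator by 6. In the numerator we used $(h-\Theta)_+=h-\min(h,\Theta)$ with $h=\min(2P_{xz},\tilde P_{x'z})/\pi_z$.

Averaging over $\mu$, the expected flow inside modules is at least $(\Omega-\Theta\sigma)/6$. With Eq. (14), this gives

$$
Q\ge\frac{1-\eta}{6}\Pr(\text{exceptional})-3\sqrt\sigma. \tag{15}
$$

Eqs. (13) and (15) prove Theorem 2. ∎

In an unweighted regular graph there is only one class. Jensen's inequality then gives $e^{-D}\le\Pr(\text{the end pair is an edge})=1-\eta+\Pr(\text{exceptional})$. By Eq. (15), a sparse sequence of such graphs with $Q\to0$ must have $D\to\ln\frac1{1-\eta}$.

## 6 Efficient networks without modules

### 6.1 Weighted networks

Lubotzky, Phillips and Sarnak [18] constructed arbitrarily large 6-regular graphs whose transition matrix $B$ has a simple eigenvalue 1 and all other eigenvalues at most $\lambda_0=\sqrt5/3$ in modulus. For each $T\ge2$, choose such a graph with $N\ge T^36^T$ nodes. Define

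$$
G=P=\sum_{t=1}^Tb_tB^t,\qquad b_t=\frac1{t\,h_T},\qquad h_T=\sum_{t=1}^T\frac1t .
$$

This network is connected and has uniform $\pi$. Its nontrivial eigenvalues have modulus at most $\lambda_T=h_T^{-1}\ln\frac1{1-\lambda_0}$, which tends to zero. Every edge has $f\ge Nb_T6^{-T}\ge T$. By Eq. (5), the quantities $Q$, $\sigma$ and $m_K$ all tend to zero. Since $P_{xy}\le\lambda_T+1/N$, the entropy rate tends to infinity.

The expectations are $\hat P=\sum_t\hat b_tB^t$, where $\hat b=(1-\eta)\sum_{r\ge1}\eta^{r-1}b^{*r}$ and $b^{*r}$ is the $r$-fold convolution. Let $F(s)=\sum_{t<s}b_t$. For $t\le T$ we have

$$
b^{*r}_t\ge r\,b_t\,F(t/r)^{r-1}.
$$

To see this, choose one of the $r$ summands and let each of the others be less than $t/r$. The chosen summand must then lie in $[t/r,t]$, where $b$ is at least $b_t$. The $r$ choices give disjoint events.

Now draw $t$ from $b$. As $T\to\infty$, the ratio $\ln t/\ln T$ converges in law to a uniform variable on $[0,1]$. For fixed $r$, the difference $F(t/r)-\ln t/\ln T$ tends to zero uniformly in $t\le T$. Eq. (3) therefore gives, for every $r_0$,

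$$
\limsup_{T\to\infty}D\le-\int_0^1\ln\Big[(1-\eta)\sum_{r=1}^{r_0}r(\eta w)^{r-1}\Big]dw .
$$

As $r_0\to\infty$, the sum increases to $(1-\eta w)^{-2}$ and the right side tends to $D^*$. Theorem 2 gives $\liminf D\ge D^*$. This proves Theorem 3(a).

For part (b), take the disjoint union of this network with $T$ equal cliques with loops. Scale the weights so that the first part carries flow $\rho$, omitting any part of flow zero. On the cliques $\hat P=P$, so $D\to\rho D^*$. Every edge still has $f\ge T$, so the sequence is sparse.

The cliques cover their own edges with $K=1$, so $m_K\ge1-\rho$. For $\rho>0$, intersect any family of overlap at most $K$ with the first part. Measured within that part, the new family has overlap at most $K/\rho$ and covers all the edges there that were covered before. By part (a), $m_K\to1-\rho$.

Finally, let $\pi'$ be the uniform distribution on the first part. Every partition has modularity at most

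$$
1-\rho+\rho\lambda_T+(\rho-\rho^2)\sum_C\pi'(C)^2\le1-\rho^2+\lambda_T .
$$

This proves Theorem 3(b). ∎

Much of the saving appears without taking any limit. Let $P$ be the observer's own estimate of an arbitrary network $B$, so that $b_t=(1-\eta)\eta^{t-1}$. Then $\hat b$ is geometric with parameter $(1-\eta)^2$, and Eq. (3) gives

$$
D\le\ln\frac1{1-\eta}-\frac{\eta}{1-\eta}\ln(2-\eta).
$$

At $\eta=0.8$ this is 1.27 bits, however good an expander $B$ is.

### 6.2 Unweighted graphs

For each prime power $q$ there is a generalized quadrangle of order $(q,q)$ [19]. It has $(q+1)(q^2+1)$ points and as many lines. Each line has $q+1$ points, each point is on $q+1$ lines, and two points share at most one line. The graph joining collinear points has degree $q(q+1)$ and nontrivial eigenvalues $q-1$ and $-q-1$. The incidence matrix has nontrivial singular values $\sqrt{2q}$ and $0$.

Start from the graph on the points. For each line, add $q$ new nodes joined to all points of that line. Points then have degree $2q(q+1)$, new nodes have degree $q+1$, and every edge has $f\ge3q/4$.

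Functions that are constant on each type of node give the eigenvalues $1$ and $-1/2$ of $P$. On their orthogonal complement, $P$ has norm at most $\frac1{2q}+\frac{\sqrt q}{q+1}$. By Eq. (5), $Q$, $\sigma$ and $m_K$ tend to zero as $q\to\infty$.

Edges between points carry one third of the flow. For each of them, the $q$ new nodes on the common line give $(P^2)_{xy}\ge\frac q{q+1}P_{xy}$. Hence

$$
D\le\ln\frac1{1-\eta}-\frac13\ln\Big(1+\frac{\eta q}{q+1}\Big).
$$

In this example triangles lower the divergence without producing modules.

## 7 Hierarchical networks

### 7.1 A fixed list of transition probabilities

To prove Theorem 4, let $p_{\max}$ be the largest entry of $p$. For $0<\theta<p_{\max}$, define the matrices $M_\theta=(P-\theta)_+$ and $A_\theta=1[P>\theta]$ entrywise, and let $R_\theta=(I-\eta M_\theta)^{-1}$. Put $u(\theta)=1-\eta\sum_r(p_r-\theta)_+$. Then $U_\theta=u(\theta)R_\theta$ is symmetric and stochastic.

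Except at finitely many $\theta$, the derivative of $M_\theta R_\theta$ is $-R_\theta A_\theta R_\theta$. Therefore

$$
\hat P=(1-\eta)\int_0^{p_{\max}}u(\theta)^{-2}\,U_\theta A_\theta U_\theta\,d\theta. \tag{16}
$$

Set $\phi(s)=s/\gamma(s)$ and $\phi(0)=0$. Since $u$ is strictly increasing on $[0,p_{\max}]$, so is $\phi$.

Each row of $U_\theta A_\theta U_\theta$ has entries in $[0,1]$ and the same sum as a row of $A_\theta$. Row $x$ of $A_\theta$ places its ones exactly where $\phi(P_{xy})>\phi(\theta)$. Consequently

$$
\sum_y\phi(P_{xy})(U_\theta A_\theta U_\theta)_{xy}\le\sum_y\phi(P_{xy})(A_\theta)_{xy},
$$

with equality only if the two rows coincide. Integrating as in Eq. (16) gives

$$
\sum_y\phi(P_{xy})\hat P_{xy}\le\sum_y\phi(P_{xy})\gamma(P_{xy})=1 .
$$

Eq. (2) now yields the stated bound.

Suppose that equality holds. Then $U_\theta A_\theta U_\theta=A_\theta$ for almost every $\theta$. Entrywise, $U_\theta A_\theta U_\theta\ge u(\theta)^2\eta M_\theta A_\theta$. So for almost every $\theta$, the conditions $P_{xy}>\theta$ and $P_{yz}>\theta$ imply $P_{xz}>\theta$. Thus $P$ is hierarchical.

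Conversely, suppose that $P$ is hierarchical. Then $A_\theta$ is block diagonal with all-ones blocks, and $U_\theta$ is doubly stochastic on each block. Hence $U_\theta A_\theta U_\theta=A_\theta$. Eq. (16) gives $\hat P_{xy}=\gamma(P_{xy})$, and equality follows. ∎

### 7.2 Transitions spread over many scales

To prove Theorem 5, fix $K$ and an integer $j\ge1$. A transition from $x$ that is covered by $C$ has $f\le K/\pi(C)$. Those with $f\le2^{-j}K/\pi(C)$ have total probability at most $2^{-j}K$. The others have total probability at most $j\kappa_x$.

If $x$ belongs to $n_x$ modules, its covered transitions thus have probability at most

$$
\min\{1,\ n_x(j\kappa_x+2^{-j}K)\}\le\sqrt{n_x(j\kappa_x+2^{-j}K)} .
$$

Since $\sum_x\pi_xn_x\le K$, the Cauchy–Schwarz inequality gives $m_K^2\le K(j\kappa+2^{-j}K)$. As $j$ is arbitrary, $\kappa\to0$ implies $m_K\to0$ for every $K$. Theorem 1 then gives $\liminf D\ge D^*$.

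The binary hierarchy has $2^L$ nodes and $P=\frac1L\sum_{l=1}^L\Pi_l$, where $\Pi_l$ averages over dyadic blocks of $2^l$ nodes. The distinct values in a row of $P$ differ by factors greater than two, and each value carries total probability at most $2/L$. So $\kappa\le2/L$.

Because $\Pi_l\Pi_{l'}=\Pi_{\max(l,l')}$, we have $\hat P=\sum_l\hat b_l\Pi_l$ with

$$
\hat b_l=\frac{1-\eta}{L\,\big(1-\eta\frac{l-1}L\big)\big(1-\eta\frac lL\big)} .
$$

Eq. (3) therefore bounds $D$ by the trapezoidal approximation to the integral in Eq. (1). The integrand is concave, so $D\le D^*$. With the first part of the theorem, this gives $D\to D^*$. ∎
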